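\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath}
\usepackage{natbib}
\usepackage[utf8]{inputenc}

\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\NN{\mathbb{N}}
\def\II{\mathbf{1}}
\def\cN{\mathcal{N}}
\def\cC{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newenvironment{dem}{\vskip 2mm\noindent {\it Proof} :}
                    {\hfill $\square$ \vskip 2mm \noindent}

\begin{document}

\title{Threshold phenomena on product spaces:\\ the convex order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The threshold inequality of \cite{Ro07} on $\{1,\ldots,r\}^\NN$ requires the law of the coordinates to increase stochastically. We show that, for $r\geq 3$ and for events whose complement is cut out by a closed convex set, an increase in variability can play the same role. Let $\nu$ have full support. Suppose that $\nu$ dominates $\mu$ in the convex order and gives strictly more mass to both $1$ and $r$. Then every such event which is noise sensitive under $\nu$ is either unlikely under $\mu$ or likely under $\nu$. Both conditions on $\mu$ are necessary. For fixed $\nu$, we obtain the optimal order of the threshold width in terms of the sum of the squared influences. If the event is also increasing, the increasing convex order and a gain of mass at $r$ are enough.
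\end{abstract}

\section{Introduction}
An increasing event on which no coordinate has much influence passes quickly from unlikely to likely when the coordinates are biased upwards. On $\{0,1\}^n$, this is the approximate zero-one law of \cite{Russo}, made quantitative by \cite{Tal94} and \cite{FK}. Using the method of \cite{BKKKL}, \cite{Ro07} extended it to $H_\NN=\{1,\ldots,r\}^\NN$ as follows. Write $P_\mu$ for the product measure with marginal $\mu$. Let $(\mu_t)$ be a differentiable path of probability measures on $\{1,\ldots,r\}$, indexed by an open interval and running from $\delta_1$ to $\delta_r$, whose tails $\mu_t(\{k,\ldots,r\})$, $k\geq 2$, are strictly increasing in $t$. Call $S_{t,k}$ the derivatives of these tails. For an increasing event $A$, let $A_j$ be the set of points of $A$ which leave $A$ when coordinate $j$ is lowered to 1. Then (Corollary 3.1 there, and the remark after it),
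\begin{equation}
\label{eq:Ro}
P_{\mu_{t_1}}(A)(1-P_{\mu_{t_2}}(A))\leq \eta^{S^*(t_2-t_1)/2}\;,
\end{equation}
where $\eta=\sup_{t,j}P_{\mu_t}(A_j)$ and $S^*=\inf_{t,k}S_{t,k}$, with $t$ ranging over $[t_1,t_2]$.

As soon as $r\geq 3$, a law can also change by spreading out around a fixed mean. Some of the $S_{t,k}$ are then negative. We ask whether \emph{an increase in variability produces a threshold phenomenon}. For general increasing events it does not: if the $k$-th tail fails to increase, the tribes of \cite{BL} built on the variables $\II_{x_j\geq k}$ give a counterexample. The natural class consists of the \emph{co-convex} events, that is, the sets $A=H_\NN\setminus K$ where $K\subset\RR^\NN$ is convex and closed for the product topology. In finite dimension, these are the events that a convex function exceeds a given level. The function may be a norm, a last passage time, a largest eigenvalue or the logarithm of a partition function.

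There are two obstacles. First, the probability of a co-convex event need not be monotone along the path, so Russo's formula gives no differential inequality. For $r=3$, moving mass from 2 to $\{1,3\}$ makes $\{x_1=3\}$ more likely and $\{x_1\geq 2\}$ less likely. Second, small influences are not enough. The event that $x_1+\cdots+x_n$ exceeds its mean has influences of order $n^{-1/2}$, and its probability stays close to $1/2$.

The answer is nevertheless positive if the largest influence is replaced by $W$, the sum of the squared influences under $P_\nu$. Let $\nu$ have full support and dominate $\mu$ in the convex order, and suppose that both $\nu(1)-\mu(1)$ and $\nu(r)-\mu(r)$ are at least $\kappa>0$. We prove that every co-convex event with $W<1$ satisfies
\begin{equation}
\label{eq:intro}
P_\mu(A)(1-P_\nu(A))\leq \frac{C}{\kappa\log (1/W)}\;,
\end{equation}
where $C$ depends only on the smallest atom of $\nu$. No strict inequality is required at the intermediate values. If the convex domination is strict at all of them, the bound improves to a power of $W$, as in (\ref{eq:Ro}).

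If $A$ is also increasing, the increasing convex order and the gain at $r$ suffice. Along a path, this means that the sums $\sum_{l\geq k}S_{t,l}$ have to be nonnegative, and that $S^*$ is replaced by $\inf_t S_{t,r}$. In both cases, for fully supported $\nu$, these conditions characterize the laws $\mu$ for which the left side of (\ref{eq:intro}) tends to zero with $W$.

Other extensions of Talagrand's threshold theorem, such as those of \cite{GG} and \cite{KMS}, still concern stochastically increasing families. The closest result that we know is due to \cite{DNS}, who prove a sharp threshold in the variance for symmetric convex sets under Gaussian measures, when all directions have small influence. There, a change of variance is a dilation, the probability is monotone, and a Margulis--Russo formula is available. None of this holds here, and neither result contains the other. The effect of variability on first passage percolation was studied by \cite{BK}, whose strict comparison of time constants relies on the geometry of the lattice. Convex subsets of $\{1,2,3\}^n$ were studied by \cite{BBH}, who bound their total influence from above. Finally, $W$ is the quantity in the noise sensitivity criterion of \cite{BKS}, and noise sensitivity is the property that we actually use.

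The argument has two parts. Section \ref{sec:ineq} contains two inequalities in finite dimension. Each bounds, in terms of noise stability, the probability that a slightly less variable point falls outside a convex set. Section \ref{sec:threshold} turns them into the main result, Theorem \ref{theo:main}, and shows in Corollary \ref{coro:iff} that its hypotheses are necessary.

\section{Two inequalities for convex subsets of $\{1,\ldots,r\}^n$}
\label{sec:ineq}
Throughout, $r\geq 3$, $H_n=\{1,\ldots,r\}^n$, and $\nu$ is a probability measure on $\{1,\ldots,r\}$ with
$$m:=\min_k\nu(k)>0\;.$$
In particular $r\leq 1/m$. For probability measures $\mu,\pi$ on $[1,r]$, let
$$D_{\mu,\pi}(a)=\int(x-a)_+\;d(\pi-\mu)(x)\;,\qquad a\in[1,r]\;.$$
Recall that $\pi$ dominates $\mu$ in the \emph{increasing convex order} when $D_{\mu,\pi}\geq 0$, and in the \emph{convex order} when, in addition, the means are equal, i.e.\ $D_{\mu,\pi}(1)=0$. For measures carried by the integers, it is enough to check integer values of $a$. We treat two settings simultaneously.
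\begin{description}
\item[(C)] The \emph{admissible} events are the co-convex ones, and $\preceq$ is the convex order. We put $\Gamma=\{1,r\}$, $\Gamma'=\{2,r-1\}$ and $\cC=\RR^n$.
\item[(I)] The \emph{admissible} events are the increasing co-convex ones, and $\preceq$ is the increasing convex order. We put $\Gamma=\{r\}$, $\Gamma'=\{r-1\}$ and $\cC=\RR_+^n$.
\end{description}
When $r=3$, $\Gamma'=\{2\}$ in both settings.

Let $y$ have law $P_\nu$, and obtain $y^\eps$ by resampling each coordinate from $\nu$ independently with probability $\eps$. The noise stability of an event $A$ is
$$\cN(\eps)=\mathrm{Cov}(\II_A(y),\II_A(y^\eps))=\sum_{S\neq\emptyset}(1-\eps)^{|S|}\|f_S\|_2^2\;,$$
where $\sum_Sf_S$ is the Efron--Stein decomposition of $\II_A$ in $L^2(P_\nu)$.

In this section, $A\subsetneq H_n$ is admissible, $B=H_n\setminus A$, $\beta=P_\nu(B)$, and $K$ is the convex hull of $B$, so that $B=K\cap H_n$. For $u,z\in\RR^n$, put
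$$\ell_u(z)=\langle u,z\rangle-\max_{v\in B}\langle u,v\rangle\;.$$
Then $\ell_u\leq 0$ on $K$, and
\begin{equation}
\label{eq:sep}
\mbox{for every }z\in[1,r]^n\setminus K,\mbox{ there is }u\in\cC\mbox{ such that }\ell_u(z)>0\;.
\end{equation}
In setting (C), this is the separation theorem. In setting (I), take any separating $u$ and let $u^+$ be its positive part. Given $v\in B$, lower to 1 the coordinates where $u_j<0$. The resulting point $v'$ lies in $B$, and $\langle u^+,z-v\rangle\geq\langle u,z-v'\rangle>0$. This only used that $B$ is decreasing.

We begin with a substitute for monotonicity. Its proof is a classical moment argument, used for instance in the decoupling inequalities of \cite{PM}.
\begin{lemm}
\label{lemm:comp}
Let $\mu$ be carried by $\{1,\ldots,r\}$ and $\pi$ by $\{1,\frac32,2,\ldots,r\}$, with $\mu\preceq\pi$. Then
$$P_\mu(A)\leq 8r\,P_\pi(K^c)\;.$$
\end{lemm}
\begin{dem}
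By \cite{Strassen}, there are i.i.d.\ pairs $(x_j,z_j)$ with marginals $\mu$ and $\pi$ such that $\EE(z_j|x_j)=x_j$ in setting (C), and $\EE(z_j|x_j)\geq x_j$ in setting (I). Decompose the conditional law of $z_j$ into extreme points of the set of laws satisfying this constraint. These are Dirac masses and two-point laws of mean exactly $x_j$. Both atoms of such a two-point law have mass at least $1/(2r)$.

Condition on $x\in A$ and on the extreme points selected, and take $u\in\cC$ with $\ell_u(x)>0$. The variables $\zeta_j=z_j-\EE z_j$ are now independent, and $\ell_u(z)>S:=\sum_ju_j\zeta_j$. Since $\|\zeta_j\|_\infty^2\leq 2r\EE\zeta_j^2$, we have $\EE S^4\leq 2r(\EE S^2)^2$. If $S$ is not identically zero, the Cauchy--Schwarz and H\"older inequalities give
$$\PP(S>0)\geq\frac{(\EE|S|)^2}{4\EE S^2}\geq\frac{(\EE S^2)^2}{4\EE S^4}\geq\frac1{8r}\;.$$
In all cases, $z\notin K$ with conditional probability at least $1/(8r)$.
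\end{dem}

The first inequality says that a noise sensitive convex set of non-negligible probability contains, most of the time, the midpoint of two strongly correlated samples.
\begin{theo}
\label{theo:mid}
For every $\eps\in[0,1]$,
$$\beta^3\;\PP\left(\frac{y+y^\eps}{2}\notin K\right)\leq 16\,\cN(\eps/4)\;.$$
\end{theo}
\begin{dem}
Let $\omega$ be the list of the unordered pairs $\{y_j,y_j^\eps\}$, let $z=(y+y^\eps)/2$ and $\xi=y-z$. Given $\omega$, the point $z$ is determined, and the $\xi_j$ are independent and symmetric. When $z\notin K$, choose $u=u(z)$ as in (\ref{eq:sep}). For $J\subset\{1,\ldots,n\}$, put $S_J=\sum_{j\in J}u_j\xi_j$, and let $a_J$ be the largest number such that $\PP(S_J\geq a_J|\omega)\geq\beta/2$. By maximality and symmetry,
\begin{equation}
\label{eq:quantile}
\PP(S_J<-a_J\,|\,\omega)<\beta/2\;.
\end{equation}
Now take $J$ uniformly at random, independently of $(y,y^\eps)$, and define
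$$\phi=\PP(y\in B\,|\,\omega,J,(\xi_j)_{j\in J})\;.$$
Consider the event
$$\{z\notin K,\;a_J\geq a_{J^c},\;S_J\geq a_J\}\;.$$
Since $J$ and $J^c$ have the same law, its probability is at least $\PP(z\notin K)\beta/4$. On this event, $y\in B$ forces $S_J+S_{J^c}<0$, and hence $S_{J^c}<-a_{J^c}$. So $\phi<\beta/2$ there, by (\ref{eq:quantile}). As $\EE\phi=\beta$, Chebyshev's inequality yields
$$\frac\beta4\,\PP(z\notin K)\leq\frac{4\,\mathrm{Var}(\phi)}{\beta^2}\;.$$
Finally, $\mathrm{Var}(\phi)=\mathrm{Cov}(\II_B(y),\II_B(y'))$, where $y'$ is a conditionally independent copy of $y$. To build $y'$, keep $y_j$ for $j\in J$, and choose between $y_j$ and $y_j^\eps$ with a fair coin for $j\notin J$. Thus $(y,y')$ has the law of $(y,y^{\eps/4})$, and $\mathrm{Var}(\phi)=\cN(\eps/4)$.
\end{dem}

Taking midpoints reduces the variability of $\nu$ at every level. In the second inequality, it is reduced only next to the extreme values.
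\begin{theo}
\label{theo:ends}
Let $0<d\leq m/4$, and define
\begin{equation}
\label{eq:pi}
\pi=\nu-d\sum_{k\in\Gamma'}(\delta_{k-1}-2\delta_k+\delta_{k+1})\;.
\end{equation}
Then, with a constant $C$ depending only on $m$,
$$\beta^2P_\pi(A)\leq C\int_0^1\cN(sd/r)\;ds\;.$$
\end{theo}
For large $r$, the natural coupling of $\pi$ and $\nu$ never moves the central values, so it cannot serve as the noise. Instead, we build a noise stable function $g$ which vanishes on $B$ and has second moment at least a constant times $P_\pi(A)$. It is a variant of the convex distance of \cite{Tal95}, and we bound its gradient in the manner of \cite{BLM}.
\begin{dem}
Notice that $\pi(k)\geq m/2\geq 2d$ for every $k$. Let $z$ have law $P_\pi$, and put $q(s)=\min(s^2,1)$.

\medskip\noindent{\it Step 1: separating vectors put weight on the values in $\Gamma'$.} For $z\in H_n$, define
$$F(z)=\{j:z_j\notin\Gamma\}\;,\qquad U(z)=\Big\{u\in\cC:\;d\sum_{j\in F(z)}q(u_j)\leq 1\Big\}\;,$$
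and $G(z)=\sup_{u\in U(z)}\ell_u(z)$. By (\ref{eq:sep}) and the homogeneity of $\ell_u$ in $u$, $G(z)\in\,]0,\infty]$ for $z\in A$. Fix $M$ so large that, for every $z\in A$, the maximum of $\ell_u(z)$ over $U(z)\cap[-M,M]^n$ exceeds $\min(1,G(z)/2)$. For each $z\in H_n$, let $u=u(z)$ be a maximizer over this compact set, with the choice $u(z)=0$ when $z\in B$.

If $z\in A$ and $\ell_u(z)<1$, then $\ell_{2u}(z)>G(z)$, so that $2u\notin U(z)$. Since $q(2s)\leq 4q(s)$, every $z\in A$ satisfies
\begin{equation}
\label{eq:alt}
\ell_{u}(z)\geq 1\qquad\mbox{or}\qquad d\sum_{j\in F(z)}q(u_j)>\frac14\;.
\end{equation}
Suppose that $z$ and $z'$ differ only at coordinate $j$, with $z_j,z_j'\notin\Gamma$. Then $U(z)=U(z')$, and adding the two inequalities which express maximality gives
$$(u_j(z)-u_j(z'))(z_j-z_j')\geq 0\;.$$
So $u_j$ is nondecreasing in $z_j$ outside $\Gamma$. In both settings, the largest value of $|u_j|$ over $z_j\notin\Gamma$ is therefore attained at some $z_j\in\Gamma'$. By independence of the coordinates,
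$$\EE\big(q(u_j)\II_{z_j\notin\Gamma}\big)\leq\sum_{k\in\Gamma'}\EE\big(q(u_j)\,|\,z_j=k\big)\leq\frac2m\,\EE\big(q(u_j)\II_{z_j\in\Gamma'}\big)\;.$$
Define
$$X=\max\Big\{\II_{\ell_u(z)\geq 1},\;d\sum_{j:\,z_j\in\Gamma'}q(u_j)\Big\}\;.$$
One of the two alternatives in (\ref{eq:alt}) has probability at least $P_\pi(A)/2$, and either way $\EE X\geq mP_\pi(A)/16$. Call $z$ \emph{good} if $X\geq m/32$. Since $X\leq\II_A(z)$,
\begin{equation}
\label{eq:good}
\PP(z\mbox{ is good})\geq\frac m{32}P_\pi(A)\;.
\end{equation}

\medskip\noindent{\it Step 2: the function $g$.} Given $z$, let the $\xi_j$ be independent. If $z_j\in\Gamma'$, then $\xi_j$ takes each of the values $\pm1$ with probability $d/\pi(z_j)$, and is zero otherwise. If $z_j\notin\Gamma'$, then $\xi_j=0$. By (\ref{eq:pi}), $y=z+\xi$ has law $P_\nu$.

We record which extreme values were already present in $z$. Add to the alphabet a copy $k^*$ of each $k\in\Gamma$. Set $\hat y_j=z_j^*$ if $z_j\in\Gamma$, and $\hat y_j=y_j$ otherwise. Erasing the stars recovers $y$. The $\hat y_j$ are i.i.d., and their law $\hat\nu$ satisfies $\hat\nu(k)=d$ for $k\in\Gamma$ and $\hat\nu(k)=\nu(k)$ for $k\in\{1,\ldots,r\}\setminus\Gamma$. Define weights by
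$$w(k)=\frac{d}{\hat\nu(k)}\quad(1\leq k\leq r)\;,\qquad w(k^*)=0\quad (k\in\Gamma)\;.$$
Thus $w=1$ on $\Gamma$, and $w\leq d/m$ elsewhere. With $c=m/2000$ and $b=1+10/(mc)$, let
$$g(\hat y)=\sup_{v\in\cC}\;\min\Big\{1,\;\ell_v(y),\;b-\sum_jw(\hat y_j)q(v_j)\Big\}\;.$$
Then $0\leq g\leq 1$, and $g=0$ whenever $y\in B$.

Condition on a good $z$, and let $u=u(z)$ and $S=\sum_ju_j\xi_j$. We have $\ell_u(y)=\ell_u(z)+S$ with $\ell_u(z)\geq 0$. We claim that $\ell_u(y)\geq c$ with probability at least $c$. If $\ell_u(z)\geq1$, this follows from the symmetry of $S$. Otherwise, $Y=\sum_jq(u_j)\xi_j^2$ is a sum of independent variables with values in $[0,1]$, and $\EE Y\geq 2X\geq m/16$. By the Paley--Zygmund inequality,
$$\PP(Y\geq m/32)\geq\frac14\cdot\frac{\EE Y}{1+\EE Y}\geq\frac m{68}\;.$$
Given the $|\xi_j|$, $S$ is a Rademacher sum of variance $\sigma^2\geq Y$ and fourth moment at most $3\sigma^4$. By the same inequality and symmetry, $S\geq\sigma/\sqrt2$ with conditional probability at least $1/24$. Hence $\PP(S\geq\sqrt m/8)\geq m/1632$, which proves the claim.

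Next, $w(\hat y_j)=0$ for $j\notin F(z)$. For $j\in F(z)$, we have $\EE w(\hat y_j)\leq d/m+\PP(\xi_j\neq0)\leq 5d/m$. Since $u\in U(z)$, the sum $\sum_jw(\hat y_j)q(u_j)$ has mean at most $5/m$, and it exceeds $b-1$ with probability at most $c/2$. So $g\geq c$ with probability at least $c/2$. Removing the conditioning and using (\ref{eq:good}),
\begin{equation}
\label{eq:glower}
\EE g^2\geq\frac{mc^3}{64}P_\pi(A)\;.
\end{equation}

\medskip\noindent{\it Step 3: $g$ has bounded energy.} Consider the Markov chain on the enlarged alphabet which jumps from $k\in\{1,\ldots,r\}$ to each of its neighbours in $\{1,\ldots,r\}$ at rate $w(k)/4$. Starred letters do not move. This chain is reversible for $\hat\nu$. If $-L_1$ is its generator, then
\begin{equation}
\label{eq:L1}
\langle h,L_1h\rangle=\frac d4\sum_{k=1}^{r-1}(h(k+1)-h(k))^2\;,
\end{equation}
and $0\leq L_1\leq 1$ because $\hat\nu(k)\geq d$ for $1\leq k\leq r$. Let $-L$ be the generator of $n$ independent copies, and call $\rho(\hat y,\hat y')$ its jump rates. By reversibility,
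$$\langle\psi,L\psi\rangle=\EE\sum_{\hat y'}\rho(\hat y,\hat y')(\psi(\hat y)-\psi(\hat y'))_+^2\;.$$
Fix $\hat y$ and $\tau>0$. Choose $v$ for which the minimum defining $g(\hat y)$ is at least $(g(\hat y)-\tau)_+$. In particular, $\sum_jw(\hat y_j)q(v_j)\leq b$. A jump of coordinate $j$ changes each term of this minimum by at most $|v_j|$. Since $0\leq g\leq1$, it leads to a point $\hat y'$ with $(g(\hat y)-g(\hat y')-\tau)_+^2\leq q(v_j)$. Summing over the jumps and letting $\tau\to0$,
$$\sum_{\hat y'}\rho(\hat y,\hat y')(g(\hat y)-g(\hat y'))_+^2\leq\frac b2\;.$$
As $(s^2-t^2)_+\leq 2s(s-t)_+$ for $s,t\geq0$, we conclude that
\begin{equation}
\label{eq:energy}
\langle g^2,(1+L)g^2\rangle\leq(1+2b)\EE g^2\;.
\end{equation}

\medskip\noindent{\it Step 4: comparison with the usual noise.} Let $f(\hat y)=\beta-\II_B(y)$. Since $g$ vanishes when $y\in B$, we have $\langle g^2,f\rangle=\beta\EE g^2$. By the Cauchy--Schwarz inequality and (\ref{eq:energy}),
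\begin{equation}
\label{eq:dual}
\beta^2\EE g^2\leq(1+2b)\langle f,(1+L)^{-1}f\rangle=(1+2b)\int_0^\infty e^{-t}\langle f,e^{-tL}f\rangle\;dt\;.
\end{equation}
Regard $L^2(\nu)$ as the subspace of $L^2(\hat\nu)$ formed by the functions which ignore the stars. Let $R_t$ be the compression of $e^{-tL_1}$ to this subspace. It is self-adjoint, nonnegative, and fixes the constants. If $h\in L^2(\nu)$ is centered, then (\ref{eq:L1}) gives
$$\|h\|_2^2\leq\frac14(\max h-\min h)^2\leq\frac rd\langle h,L_1h\rangle\;.$$
With $s=1-e^{-t}$, we have $e^{-tL_1}\leq 1-sL_1$, because $0\leq L_1\leq1$. So the eigenvalues of $R_t$ on centered functions lie in $[0,1-sd/r]$. Expanding $f$ in tensor products of eigenfunctions of $R_t$,
$$\langle f,e^{-tL}f\rangle=\langle f,R_t^{\otimes n}f\rangle\leq\cN(sd/r)\;.$$
Insert this in (\ref{eq:dual}), where $e^{-t}dt=ds$, and combine with (\ref{eq:glower}).
\end{dem}

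\section{Threshold phenomenon on $\{1,\ldots,r\}^\NN$ for the convex order}
\label{sec:threshold}
For an event $A\subset H_\NN$, let $I_j$ be the probability, under $P_\nu$, that resampling coordinate $j$ changes the value of $\II_A$. Define
$$W=\sum_jI_j^2\;,\qquad V=P_\nu(A)(1-P_\nu(A))\;,\qquad \Lambda=4+2\log\frac1m\;.$$
If $A$ is increasing, then $I_j\leq 2P_\nu(A_j)$.

The next lemma is a known form of the theorem of \cite{BKS}. On $\{0,1\}^n$, bounds of this kind are due to \cite{KK}. We include a proof based on the martingale decomposition of \cite{FS} and \cite{Ro06}; its use for noise sensitivity is, to our knowledge, an observation of R.~van Handel.
\begin{lemm}
\label{lemm:BKS}
For every $\eps\in\,]0,1[$, one has $\cN(\eps)\leq W^{\eps/\Lambda}V^{1-\eps/\Lambda}$.
\end{lemm}
\begin{dem}
Let $Q_t$ be the semigroup which resamples each coordinate at rate one. Its logarithmic Sobolev constant is $a=(1-2m)/\log(1/m-1)\geq 2/\Lambda$, and $\|Q_th\|_2\leq\|h\|_p$ as soon as $p-1\geq e^{-4at}$ (\cite{DSC}, Theorems A.1 and 3.5, with tensorization and duality). Take $e^{-2t}=1-\eps$, $\theta=\eps/\Lambda$ and $p=2/(1+\theta)$. Then $p-1\geq e^{-4\theta}\geq e^{-4at}$.

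Let $Z_j$ be the martingale increments of $\II_A$ when the coordinates are revealed in order. The $Q_tZ_j$ are orthogonal, $\|Z_j\|_1\leq I_j$, and $\sum_j\|Z_j\|_2^2=V$. Using H\"older's inequality twice,
$$\cN(\eps)=\sum_j\|Q_tZ_j\|_2^2\leq\sum_j\|Z_j\|_1^{2\theta}\|Z_j\|_2^{2(1-\theta)}\leq W^\theta V^{1-\theta}\;.$$
\end{dem}

We can now state the main result. It involves only two laws, and the influences are measured only under the more variable one.
\begin{theo}
\label{theo:main}
In either setting, let $A\subset H_\NN$ be admissible, and let $\mu\preceq\nu$ be probability measures on $\{1,\ldots,r\}$, where $\nu$ has smallest atom $m>0$. Below, $C$ depends only on $m$.
\begin{enumerate}
\item[(i)] Suppose that $\kappa:=\min_{k\in\Gamma}(\nu(k)-\mu(k))>0$. Then
\begin{equation}
\label{eq:mainN}
P_\mu(A)(1-P_\nu(A))^2\leq C\int_0^1\cN\Big(\frac{sm\kappa}{4r}\Big)\;ds\;,
\end{equation}
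and, if $W<1$,
\begin{equation}
\label{eq:mainW}
P_\mu(A)(1-P_\nu(A))\leq\frac{C}{\kappa\log(1/W)}\;.
\end{equation}
\item[(ii)] Suppose that $0<\lambda\leq1/4$ and that $D_{\mu,\nu}(a)\geq\lambda\min(a-1,r-a)$ for all $a\in[1,r]$. Then
\begin{equation}
\label{eq:mainP}
P_\mu(A)(1-P_\nu(A))^3\leq 128r\,\cN(\lambda)\leq128r\,W^{\lambda/\Lambda}\;.
\end{equation}
\end{enumerate}
\end{theo}
Given $\mu\preceq\nu$, the hypothesis of (ii) holds for some $\lambda$ exactly when $D_{\mu,\nu}(k)>0$ for $k=2,\ldots,r-1$.
\begin{dem}
Put $\alpha=P_\mu(A)$, $B=H_\NN\setminus A$ and $\beta=P_\nu(B)$. We may assume that $B\neq\emptyset$.

We first reduce to finite dimension. Let $B_n$ be the set of points of $H_n$ which lie in the convex hull of the projection of $B$ onto $H_n$. Its complement is admissible; in setting (I), this follows from (\ref{eq:sep}) applied to the projection. Seen as cylinders, the $B_n$ decrease and contain $B$. A point which belongs to all of them is a coordinatewise limit of convex combinations of points of $B$, so it lies in $B$. Hence the probabilities of $B_n$ under any product measure converge to those of $B$, and the noise stabilities converge uniformly in $\eps$. It is therefore enough to prove (\ref{eq:mainN}) and the first inequality of (\ref{eq:mainP}) on $H_n$. In the same way, Lemma \ref{lemm:comp} gives, on $H_\NN$,
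\begin{equation}
\label{eq:comp}
P_\mu(A)\leq 8rP_\pi(A)\quad\mbox{for every $\pi\succeq\mu$ carried by }\{1,\ldots,r\}\;.
\end{equation}

(i) Let $d=m\kappa/4$, and define $\pi$ by (\ref{eq:pi}). It has the same mean as $\nu$, and for every integer $k$,
$$D_{\mu,\pi}(k)=D_{\mu,\nu}(k)-d\,\II_{k\in\Gamma'}\;.$$
Now $D_{\mu,\nu}(r-1)=\nu(r)-\mu(r)$, and $D_{\mu,\nu}(2)=\nu(1)-\mu(1)$ when the means are equal. Thus $\mu\preceq\pi$, and (\ref{eq:mainN}) follows from Lemma \ref{lemm:comp} and Theorem \ref{theo:ends}. To obtain (\ref{eq:mainW}), we distinguish two cases.

$\bullet$ If $V\leq\sqrt W$, then (\ref{eq:comp}) with $\pi=\nu$ gives $\alpha\beta\leq 8rV\leq 8r/\log(1/W)$.

$\bullet$ If $V>\sqrt W$, then Lemma \ref{lemm:BKS} and $V\leq\beta$ give $\cN(\eps)\leq\beta W^{\eps/(2\Lambda)}$. The integral in (\ref{eq:mainN}) is then at most $8r\Lambda\beta/(m\kappa\log(1/W))$, and we divide by $\beta$.

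(ii) Let $\eps=4\lambda$, and let $\pi$ be the law of $(y_1+y_1^\eps)/2$, which has the same mean as $\nu$. The quantity
$$\frac{(s-a)_++(s'-a)_+}{2}-\Big(\frac{s+s'}2-a\Big)_+$$
vanishes unless $a$ lies strictly between $s$ and $s'$, and it then equals $\frac12\min(|s-a|,|s'-a|)$. For $(s,s')=(y_1,y_1^\eps)$, this happens with probability at most $\eps/2$. So $D_{\pi,\nu}(a)\leq\lambda\min(a-1,r-a)$, and $\mu\preceq\pi$. Apply Lemma \ref{lemm:comp}, Theorem \ref{theo:mid} and Lemma \ref{lemm:BKS}.
\end{dem}

Recall that a sequence of events is \emph{noise sensitive} under $P_\nu$ if $\cN(\eps)\to0$ along the sequence for every $\eps>0$.
\begin{coro}
\label{coro:iff}
Let $\mu$ and $\nu$ be probability measures on $\{1,\ldots,r\}$, with $\nu$ of full support. In either setting, the following are equivalent.
\begin{enumerate}
\item[(a)] $\mu\preceq\nu$, and $\mu(k)<\nu(k)$ for every $k\in\Gamma$.
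\item[(b)] $P_\mu(A)(1-P_\nu(A))\to0$ along every sequence of admissible events which is noise sensitive under $P_\nu$.
\item[(c)] $P_\mu(A)(1-P_\nu(A))\to0$ along every sequence of admissible events with $W\to0$.
\end{enumerate}
\end{coro}
\begin{dem}
By (\ref{eq:mainN}) and dominated convergence, (a) implies (b). By Lemma \ref{lemm:BKS}, (b) implies (c). We now suppose that (a) fails, and contradict (c).

Assume first that $\mu\not\preceq\nu$. Then $\int\varphi\,d\mu>\int\varphi\,d\nu$, where $\varphi(x)$ is one of the functions $(x-k)_+$, $1\leq k\leq r-1$, or, in setting (C) only, $r-x$. Under $\nu$, $\varphi$ is integer-valued with span one; call $\sigma^2$ its variance. Given $N\geq2$, let $\tau$ be the level which a standard Gaussian exceeds with probability $1/N$, and let $h$ be the Gaussian density at $\tau$. Take $N$ disjoint blocks of $n$ coordinates, and let $A$ be the event that some block satisfies
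$$\sum_{j\in\mathrm{block}}\varphi(x_j)>n\int\varphi\;d\nu+\tau\sigma\sqrt n\;.$$
This event is admissible. As $n\to\infty$, $P_\mu(A)\to1$ and $1-P_\nu(A)\to(1-1/N)^N\geq1/4$. Coordinate $j$ can affect $A$ only if the sum over the rest of its block takes one of at most $r$ values adjacent to the above level. By the local limit theorem, $I_j\leq(rh/\sigma+o(1))/\sqrt n$. Hence
$$\limsup_{n\to\infty}W\leq Nr^2h^2/\sigma^2=O\Big(\frac{\log N}{N}\Big)\;.$$
Letting $N\to\infty$, with $n$ large enough in terms of $N$, contradicts (c).

Assume now that $\mu\preceq\nu$. The identities in the proof of Theorem \ref{theo:main} (i) show that $\mu(k)\leq\nu(k)$ on $\Gamma$. So $\mu(k)=\nu(k)=:p$ for some $k\in\Gamma$. Take $\lfloor p^{-n}\rfloor$ disjoint blocks of $n$ coordinates, and let $A$ be the event that some block is identically equal to $k$. Its complement is defined by the constraints $\sum_{j\in\mathrm{block}}|x_j-k|\geq1$, which are linear because $k$ is an extreme value. Thus $A$ is admissible. Moreover, $I_j\leq2p^n$ and $W\leq4np^n\to0$, while $P_\mu(A)=P_\nu(A)\to1-1/e$.
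\end{dem}

Finally, when the mean increases too, one can return to the largest influence. The minimum of the increments of the tails, which appears in (\ref{eq:Ro}), is then replaced by the minimum of their averages from the top.
\begin{coro}
\label{coro:gamma}
Let $\mu$ and $\nu$ have full support, and suppose that
$$\bar S:=\min_{1\leq k\leq r-1}\;\frac1{r-k}\sum_{l=k+1}^r\big(\nu(\{l,\ldots,r\})-\mu(\{l,\ldots,r\})\big)>0\;.$$
Let $A$ be increasing and co-convex. Put $\nu^s=\nu+s(\delta_1-\delta_r)$ and $\eta=\sup_{0\leq s\leq\bar S}\sup_jP_{\nu^s}(A_j)$. Then
$$P_\mu(A)(1-P_\nu(A))\leq 8r\,\eta^{\bar S/2}\;.$$
\end{coro}
\begin{dem}
The sum in the definition of $\bar S$ equals $D_{\mu,\nu}(k)$, whereas $D_{\nu^s,\nu}(k)=s(r-k)$. So $\pi=\nu^{\bar S}$ has full support and dominates $\mu$ in the increasing convex order. On the segment from $\pi$ to $\nu$, all the tails increase at unit speed during a time $\bar S$, and this segment can be prolonged to a path as in (\ref{eq:Ro}). Hence $P_\pi(A)(1-P_\nu(A))\leq\eta^{\bar S/2}$, and (\ref{eq:comp}) concludes.
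\end{dem}
The condition $\bar S>0$ cannot be dropped. If $D_{\mu,\nu}(k)\leq0$ for some $k\leq r-1$, consider the event that $\sum_{j\leq n}(x_j-k)_+$ exceeds its $P_\nu$-mean. Its influences tend to zero under every fully supported law, and the lower limit of $P_\mu(A)(1-P_\nu(A))$ is at least $1/4$.

\medskip\noindent{\bf Remark 1:} Fix $\nu$, and for $0<\kappa\leq m/2$ let $\mu=\nu-\kappa(\delta_1-\delta_2-\delta_{r-1}+\delta_r)$. Both parts of Theorem \ref{theo:main} apply, the second with $\lambda=\kappa/r$. For the tribes in the proof of Corollary \ref{coro:iff}, with $p=\nu(r)$, the probability $P_\mu(A)$ is of order $(1-\kappa/p)^n$. Since $W\leq4np^n$, for large $n$ we get
$$P_\mu(A)(1-P_\nu(A))\geq c'\,W^{C'\kappa}\;,$$
with $c',C'>0$ depending only on $\nu$. So the width $1/\log(1/W)$ given by (\ref{eq:mainW}) and the exponent in (\ref{eq:mainP}) are optimal up to factors depending on $\nu$. We do not know whether a power of $W$ can be obtained under the hypothesis of (i) alone.

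\medskip\noindent{\bf Remark 2:} If $A$ is increasing, then $\mathrm{Cov}(\II_A(y),y_j)\geq I_j/2$, and therefore
$$\sqrt W\leq 2\sup_{\|u\|_2=1}\mathrm{Cov}\Big(\II_A(y),\sum_ju_jy_j\Big)\;,$$
the supremum being over finitely supported $u$. Thus, under condition (a) of Corollary \ref{coro:iff}, an increasing co-convex event can fail to have a threshold between $\mu$ and $\nu$ only by being correlated with a linear statistic, like the half-space of the introduction.

\end{document}
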